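\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Hb}{H_{\mathrm b}}
\newcommand{\Clin}{C_{\mathrm{lin}}}
\newcommand{\Crec}{C_{\mathrm{rec}}}
\newcommand{\Call}{C_{\mathrm{all}}}
\newcommand{\bxi}{\bar\xi}
\newcommand{\snr}{\mathrm{SNR}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\RM}{RM}

\title{Key Capacity of Row--Column Tamper Protection Foils:\\ A Square-Root Law for Linear Helper Data}
\author{Claude}
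\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A drill that pierces a tamper protection foil cuts electrodes, and so destroys entire rows and columns of the underlying Physical Unclonable Function (PUF). The existing information theoretic analysis replaces this pattern by independent erasures. We analyze the pattern itself. We consider iid cells, a fixed number of cut electrodes, large arrays of fixed aspect ratio, and an attacker who measures every surviving cell without noise. We determine the key capacity of helper data algorithms that combine a given equiprobable quantizer with an arbitrary binary linear code. If a cell yields one bit with conditional entropy $h$ and the hole is balanced between rows and columns, the capacity is $1-\sqrt h$ bits per destroyed cell. Coding along single electrodes gives $(1-h)/2$, and the mutual information is $1-h$. The general formula covers multi-bit cells and unbalanced holes. It is achieved with zero leakage by tensor products of Reed--Muller parity checks, and the converse follows from a new rank inequality. For binary symmetric cells, nonlinear helper data from which the response is reconstructed gains at most $21\%$, and it gains nothing on sufficiently unbalanced holes. For these cells, every scheme loses at least order $\sqrt h$ as $h\to0$. The exact capacity of nonlinear schemes remains open in general.
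\end{abstract}

\section{Introduction}

PUF-based tamper protection derives a key from the enclosure of a device, so that opening the enclosure destroys the key. In the foil of Immler \emph{et al.}~\cite{IOK18}, two layers of electrodes cross each other and the capacitances at the crossings form the PUF cells. Public helper data lets the device remove measurement noise. The same helper data helps an attacker to recover the cells that she has destroyed. The designer has to know how many key bits survive this conflict.

Maringer and Hiller~\cite{MH25} studied this question as a wiretap problem. In their reference attack a drill cuts one electrode in each layer, which destroys $23$ of $128$ cells. They model the damage by an erasure channel that hits each cell independently. The physical damage, however, is one row and one column of an array.

The difference matters. If a fixed number of electrodes is cut in a large foil, the destroyed fraction tends to zero. The achievable rate of~\cite{MH25} against a noiseless (``analog'') attacker then vanishes for every quantizer with a positive error rate. The reason is that the syndrome of a generic code suffices to fill in a small hole. A separate code on each row does better, since a destroyed row then keeps its full mutual information. A destroyed column now contributes nothing, because each of its cells is recovered from its own row. Can one code protect both layers, and at what cost?

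We answer this question exactly for linear helper data algorithms. Suppose that the helper data reveals a fraction $\alpha$ of a destroyed row and a fraction $\beta$ of a destroyed column. For one-bit cells with conditional entropy $h$, the trade-off between these leaks and reliable reconstruction is
\[
\alpha\beta\ \geq\ h .
\]
Row codes give the point $(h,1)$ and column codes give $(1,h)$. The whole hyperbola between them is achievable, and no binary matrix beats it. Protecting both layers equally therefore costs $\sqrt h$ per destroyed cell instead of $h$.

\subsection{Related Works}
The closest work is~\cite{MH25}, which builds on the wiretap construction of Garb \emph{et al.}~\cite{GXKF22}. Attackers who observe an arbitrary set of positions were introduced by Ozarow and Wyner~\cite{OW84}, and the capacity with a noisy main channel is given in~\cite{GCP16}. These results measure the key per symbol of the whole block. Our keys have length of order $\sqrt n$ for $n$ cells, a scale that they do not resolve.

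Tensor products of check matrices go back to Wolf~\cite{Wolf65}. Crisscross codes~\cite{Roth91} are designed to correct damaged rows and columns. We need the opposite, namely a code that corrects scattered errors and is as far as possible from correcting a row and a column. Our decoding analysis adapts the symmetry and boosting arguments for Reed--Muller codes of Reeves and Pfister~\cite{RP24} and of Abbe and Sandon~\cite{AS23}. Our converse uses the greedy algorithm and the Lov\'asz extension~\cite{Lov83}. Its optimization over weights is in the spirit of lexicographically optimal bases~\cite{Fuj80}, optimal flags~\cite{Kem78} and rank bounds by matrix scaling~\cite{BDWY11}. To our knowledge, the key capacity for row--column holes has not been determined before.

\subsection{Main Results}
The first three results concern iid cells, a fixed number of cut electrodes and large arrays of fixed aspect ratio.
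\begin{itemize}
\item The exact key capacity of binary linear helper data algorithms, for every equiprobable quantizer and every noise distribution, achieved with zero leakage (Theorem~\ref{th:main}).
\item Converse bounds for nonlinear schemes on binary symmetric cells (Theorem~\ref{th:nonlinear}). They are tight for schemes that reconstruct the response when the hole is sufficiently unbalanced. They also show that the square-root loss is unavoidable for all schemes at low noise.
\item For Gaussian cells with $\snr\geq4$, a zero-leakage rate within $2.4$ bits per destroyed cell of the upper bound for all schemes (Corollary~\ref{cor:gauss}).
\item For Gaussian cells, the impossibility of zero leakage against all small holes of arbitrary shape (Theorem~\ref{th:unstructured}). Some restriction on the shape is thus necessary.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:model} defines the foil and the attacker. Section~\ref{sec:linear} determines the capacity of linear helper data algorithms. Section~\ref{sec:nonlinear} treats nonlinear schemes. Section~\ref{sec:gauss} applies the results to the Gaussian foil, and Section~\ref{sec:outlook} lists open problems.

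\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Entropies are in bits, $\Hb$ is the binary entropy function, and $p*q=p(1-q)+q(1-p)$. The Gaussian tail function is $Q$. The foil has $n=ab$ cells $c=(i,j)$, arranged in $a$ rows $\cR_i$ and $b$ columns $\cC_j$. We write $X_T$ for the values on a set $T$ of cells and $X_{-c}$ for the values on all cells except $c$.

A \emph{rank function} is a monotone submodular set function $r$ with $r(\emptyset)=0$. We write $r(T|T')=r(T\cup T')-r(T')$. This quantity does not increase when $T'$ grows, and $r(\cdot|T')$ is again a rank function. Rank functions are subadditive.

\subsection{Helper Data Algorithms}
An \emph{equiprobable quantizer} maps a cell value $X$ to a pair $(S,U)$, where $S$ is uniform on $\F^L$ and independent of the quantization helper data $U$. For real $X$ with continuous distribution function $F$, the zero leakage construction of de Groot \emph{et al.}~\cite{GSV16} is an example. There, $S$ is the integer part of $2^LF(X)$, written in binary, and $U$ is the fractional part.

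\begin{definition}
A \emph{linear helper data algorithm} applies the quantizer to each cell and publishes $W=(U^n,MS^n)$ for a fixed binary matrix $M$. The key is any function of $(S^n,U^n)$. The device has to reconstruct $S^n$ from $W$ and its noisy measurement.
\end{definition}

This syndrome form is equivalent to the code-offset construction with a linear code~\cite{DORS08}. It includes all codes that are linear over a field of characteristic two.

\section{Foil and Attacker Model}\label{sec:model}

The pairs $(X_c,Y_c)$ of enrollment and reconstruction measurements are iid. A \emph{hole} $\cD$ is a union of $s$ rows and $t$ columns, where $s,t\geq1$ are fixed. The attacker chooses any hole and obtains the helper data and the exact values $X_{\cD^c}$. She can simulate noisy measurements from these. Our constructions therefore also protect against an attacker who sees some or all of the surviving cells through noise, as in~\cite{MH25}.

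A hole has $N-st$ cells, where $N=sb+ta$. We let $a,b\to\infty$ in such a way that
\[
sb/N\to\xi\in(0,1),\qquad \bxi=1-\xi .
\]
The hole is \emph{balanced} if $\xi=1/2$.

\begin{definition}
A \emph{scheme} maps $X^n$ and private randomness to a key $K\in\{0,1\}^k$ and helper data $W$, and has a decoder $\hat K(Y^n,W)$. Its error probability is $\varepsilon=\Pr(\hat K\neq K)$. Its leakage $\delta$ is the maximum, over all holes, of the variational distance between $P_{K,W,X_{\cD^c}}$ and $P^{\mathrm{unif}}_KP_{W,X_{\cD^c}}$. It has \emph{zero leakage} if $\delta=0$. A rate $R$ is achievable if there are schemes with $\varepsilon,\delta\to0$ and $\liminf k/N\geq R$.
\end{definition}

Rates are thus measured per destroyed cell. Let $\Call$ be the supremum of the achievable rates. Let $\Clin$ be the supremum for linear helper data algorithms with a given quantizer, where $\varepsilon$ is the probability that $S^n$ is not reconstructed.

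Coupling $K$ with an ideal key and applying Fano's inequality twice gives
\begin{equation}\label{eq:fano}
H(K|W,X_{\cD^c})\geq(1-\delta)k-1,\qquad H(K|W,X^n)\leq H(K|W,Y^n)\leq1+\varepsilon k .
\end{equation}
Given $X_{\cD^c}$, the values $Y_{\cD^c}$ carry no further information about $(K,W,Y_\cD)$. Hence $(1-\delta-\varepsilon)k-2\leq I(K;Y_\cD|W,X_{\cD^c})\leq N I(X;Y)$, and
\begin{equation}\label{eq:trivial}
\Call\leq I(X;Y).
\end{equation}

The converse bounds for both linear and nonlinear schemes use the following passage from holes to single electrodes.

\begin{lemma}\label{lem:electrodes}
For every rank function $r$ there are a hole $\cD$ and a set $\cD_0$ of at most $N$ cells such that, with $r'=r(\cdot|\cD_0)$,
\[
r(\cD)\geq sb\,\alpha+ta\,\beta,\qquad\text{where}\quad \alpha=\frac1n\sum_ir'(\cR_i),\quad \beta=\frac1n\sum_jr'(\cC_j).
\]
\end{lemma}
\begin{proof}
Draw $s$ rows and $t$ columns independently and uniformly, and let $\cD_0$ be their union. Expand $r(\cD_0)$ by adding them one at a time. Each term is the rank of a fresh uniform row or column, conditioned on a set that is distributed as a subset of $\cD_0$. Conditioning on an independent copy of all of $\cD_0$ can only lower its mean. Hence $\E\,r(\cD_0)\geq\E[sb\,\alpha+ta\,\beta]$. Every realization of $\cD_0$ lies in a hole. Take the hole of largest rank and the realization that minimizes $sb\,\alpha+ta\,\beta$.
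\end{proof}

\section{Key Capacity of Linear Helper Data Algorithms}\label{sec:linear}

Fix an equiprobable quantizer and let $Z=(Y,U)$ be the side information of the device for one cell. For an ordered basis $\mathbf e$ of $\F^L$, let $S_1,\dots,S_L$ be the coordinates of $S$ in this basis, and put
\[
h_l(\mathbf e)=H(S_l|S_1,\dots,S_{l-1},Z).
\]
For $h\in[0,1]$ define
\[
\ell(h)=\min\{\xi\alpha+\bxi\beta:\ \alpha,\beta\in[0,1],\ \alpha\beta\geq h\}
=\begin{cases}2\sqrt{\xi\bxi h}&\text{if }h\leq\min(\xi/\bxi,\bxi/\xi),\\[2pt] h\max(\xi,\bxi)+\min(\xi,\bxi)&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{th:main}
For every equiprobable quantizer and every distribution of $(X,Y)$,
\[
\Clin=L-\min_{\mathbf e}\sum_{l=1}^L\ell\big(h_l(\mathbf e)\big).
\]
Every smaller rate is achievable with zero leakage and a key that is linear in $S^n$. In particular, $\Clin=1-\sqrt{H(S|Z)}$ for one-bit cells and balanced holes.
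\end{theorem}

\begin{remark}
We have $\ell(h)\geq h$, with equality only for $h\in\{0,1\}$, and $\sum_lh_l=H(S|Z)$. So $\Clin$ equals the mutual information $I(S;Z)$ only if some basis splits the cell into noiseless bits and bits that are pure noise. Since $\ell$ is concave, it pays to concentrate the noise in few bits.
\end{remark}

\subsection{Achievability}

We first construct a code with the required row and column ranks that has a small bit error rate. We then remove the remaining errors at a negligible cost in rank. The rank of a linear map \emph{on} a set of cells is the rank of its restriction to inputs supported on that set.

The Reed--Muller code $\RM(\rho,m)$ consists of the polynomials of degree at most $\rho$ on $\F^m$. Its rate is $\Pr(\mathrm{Bin}(m,1/2)\leq\rho)$, and it is invariant under invertible affine maps of $\F^m$.

\begin{lemma}\label{lem:rm}
Let $S$ be a bit with $H(S|Z)=h$. Let $\alpha,\beta\in(0,1)$ satisfy $\alpha\beta>h$, and let $\eta>0$. For large $m$ there is a linear map on $2^m\times2^m$ arrays with rank at most $(\alpha+\eta)2^m$ on each row and at most $(\beta+\eta)2^m$ on each column, with the following property. For an iid array $(S_c,Z_c)$, each $S_c$ can be estimated with error probability at most $\eta$ from the image of $(S_c)$ and from $(Z_c)$.
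\end{lemma}
\begin{proof}
Index the cells by $\F^m\times\F^m$. Choose $\rho_1,\rho_2$, depending on $m$, such that the rates of $\RM(\rho_1,m)$ and $\RM(\rho_2,m)$ tend to $\beta$ and $\alpha$. The map is the syndrome with respect to the space of checks
\[
\RM(\rho_1,m)\otimes\RM(\rho_2,m).
\]
On a row these checks restrict to $\RM(\rho_2,m)$, and on a column to $\RM(\rho_1,m)$. This gives the rank bounds. Let $\Gamma$ be the kernel of the map. By translation invariance it suffices to estimate $S_0$.

\emph{A weak estimate from a small subarray.} Fix $d$, let $P_1\subset\F^m$ be a subspace of codimension $d$, and put $P=P_1\times P_1$. The indicator of $P_1$ has degree $d$. So the restriction to $P$ of any word of $\Gamma$ lies in the code $\Gamma_P$ whose checks are $\RM(\rho_1-d,m-d)\otimes\RM(\rho_2-d,m-d)$. By the central limit theorem, the redundancy of $\Gamma_P$ tends to $\alpha\beta$ as $m\to\infty$. For large $m$ it is at least $h+\Delta$, where $\Delta=(\alpha\beta-h)/2$, and no check has weight one.

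Let $B$ be uniform on $\Gamma_P$ and independent of the cells, and put $O_c=(B_c+S_c,Z_c)$. Each $B_c$ is a uniform bit, so $I(B_c;O_c)=1-h$. The channel from $B$ to $O$ is memoryless and $\Gamma_P$ is transitive. Therefore
\[
(1-h-\Delta)|P|\geq I(B;O)=\sum_{c\in P}\big[I(B_c;O_c)-I(O_c;O_{<c})\big]\geq|P|\big(1-h-I(B_0;O_{P\setminus0})\big).
\]
Put $f(O)=\E[(-1)^{B_0}|O_{P\setminus0}]$. Since $1-\Hb((1-x)/2)\leq x^2$, we obtain
\[
\E[(-1)^{B_0}f(O)]=\E f(O)^2\geq I(B_0;O_{P\setminus0})\geq\Delta .
\]
Adding a word $B'\in\Gamma_P$ to the first components of $O$ multiplies $f$ by $(-1)^{B'_0}$. Hence, for every fixed codeword $B$, we have $(-1)^{B_0}f(O)=g$, where $g=f\big((S_c,Z_c)_{c\in P\setminus0}\big)$. This function satisfies $|g|\leq1$ and $\E g\geq\Delta$.

\emph{Averaging over subarrays.} The decoder picks any array $V$ with the published syndrome. Then $B=V+S$ lies in $\Gamma$, and the decoder knows $O_c=(V_c,Z_c)$. Let $\gamma$ be uniform on $GL_m(\F)\times GL_m(\F)$. This group preserves $\Gamma$ and fixes the cell $0$. Applying $f$ to the cells of $\gamma P$ yields $(-1)^{B_0}g^\gamma$, where $g^\gamma$ is $g$ evaluated on the moved cells. So the decoder can compute $(-1)^{B_0}\bar g$ with $\bar g=\E_\gamma g^\gamma$. It obtains $B_0$, and hence $S_0$, whenever $\bar g>0$.

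Let $g=\sum_{J\subset P\setminus0}g_J$ be the Efron--Stein decomposition, in which $g_J$ depends on the cells in $J$ and has mean zero in each of them. Components that belong to different sets are orthogonal. Therefore
\[
\mathrm{Cov}(g,g^\gamma)=\sum_{J\neq\emptyset,\ \gamma J\subset P}\E[g_{\gamma J}\,g_J^\gamma]
\leq\frac12\sum_{J\neq\emptyset}\E[g_J^2]\big(\mathbf 1\{\gamma J\subset P\}+\mathbf 1\{\gamma^{-1}J\subset P\}\big).
\]
A cell other than $0$ has a nonzero row index or a nonzero column index, so $\gamma$ maps it into $P$ with probability at most $2^{-d}$. Thus $\mathrm{Var}(\bar g)=\E_\gamma\mathrm{Cov}(g,g^\gamma)\leq2^{-d}$. Chebyshev's inequality gives $\Pr(\bar g\leq0)\leq2^{-d}/\Delta^2$. Choose first $d$ and then $m$ large.
\end{proof}

\begin{lemma}\label{lem:cleanup}
For every $\sigma\in(0,1)$ there is $\eta>0$ with the following property. Let $E$ be a $u\times u$ matrix of independent bits, each equal to $1$ with probability at most $\eta$. There are binary $\lceil\sigma u\rceil\times u$ matrices $G_1,G_2$ such that $E$ can be recovered from $G_1EG_2^{\mathsf T}$ with probability tending to one as $u\to\infty$.
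\end{lemma}
\begin{proof}
Choose $\eta<1/4$ with $2\Hb(2\eta)\leq\sigma^2/8$. Call a matrix \emph{light} if every row and column has weight at most $2\eta u$. By Hoeffding's inequality, $E$ is light with probability tending to one. The decoder looks for a light matrix with the given image.

Fix a light $E$. A matrix of rank $x$ is determined by $x$ rows and $x$ columns that meet in an invertible submatrix. So there are at most $u^{2x}2^{2xu\Hb(2\eta)}$ light matrices $E'$ for which $E+E'$ has rank $x$.

Choose $G_1,G_2$ uniformly, and put $y=\lceil\sigma u\rceil$ and $x'=\min(x,y)\geq\sigma x$. Then $G_1(E+E')G_2^{\mathsf T}=A_1A_2^{\mathsf T}$ with independent uniform $y\times x$ matrices $A_1,A_2$. If $A_1$ has rank below $x'/2$, then at least $x'/2$ of its first $x'$ columns fall into the span of the preceding columns, and this span has dimension below $y/2$. This has probability at most $2^{x'}2^{-yx'/4}$. Otherwise $A_1A_2^{\mathsf T}=0$ has probability at most $2^{-yx'/2}$. So the product vanishes with probability at most $4^x2^{-\sigma^2ux/4}$.

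The probability that some other light matrix has the same image is therefore at most $\sum_{x\geq1}(4u^22^{-\sigma^2u/8})^x$, which tends to zero. Fix $G_1,G_2$ that are at least as good as the average.
\end{proof}

\begin{proof}[Proof of achievability in Theorem~\ref{th:main}]
Fix a basis. The device reconstructs the levels $l=1,\dots,L$ in turn, using $Z$ and the earlier levels as side information. If $h_l=1$, we publish level $l$ completely and put $\alpha_l=\beta_l=1$. Otherwise choose $\alpha_l,\beta_l<1$ with $\alpha_l\beta_l>h_l$ and with $\xi\alpha_l+\bxi\beta_l$ arbitrarily close to $\ell(h_l)$.

Fix a small $\sigma$ and take $\eta\leq\sigma$ from Lemma~\ref{lem:cleanup}. Tile the foil with the blocks of Lemma~\ref{lem:rm} and publish all their syndromes. Incomplete blocks are filled with virtual cells, which the decoder samples itself and adds into the syndromes.

For each of the $4^m$ positions within a block, collect the bits at that position into a matrix. Pad it with zeros to size $u\times u$, where $u=\lceil\max(a,b)/2^m\rceil$, and publish its image under the map of Lemma~\ref{lem:cleanup}. The entries of one such matrix come from different blocks, so the errors of their estimates are independent. By linearity the decoder can compute the image of the error matrix, and it recovers this matrix. As $m$ is fixed, all of $S^n$ is reconstructed with probability tending to one.

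An electrode meets $2^m$ of these matrices, in one row or one column of each. The second stage therefore adds at most $\sigma\max(a,b)+O(1)$ to its rank per level. Let $M$ be the complete linear map. On every hole, the rank of $M$ is at most
\[
N\Big(\sum_l(\xi\alpha_l+\bxi\beta_l)+2L\sigma(s+t)+o(1)\Big).
\]
Let $D_\cD$ be the space of vectors in the kernel of $M$ that are supported on $\cD$. Its dimension is $L|\cD|$ minus this rank. Put
\[
k=\min_\cD\dim D_\cD-\lceil\log_2(a^sb^t)\rceil-1 .
\]
A uniformly random binary $k\times nL$ matrix fails to map $D_\cD$ onto $\F^k$ with probability at most $2^{k-\dim D_\cD}$. There are at most $a^sb^t$ holes, so some matrix $M_0$ is surjective on every $D_\cD$. Let $K=M_0S^n$.

Given $U^n$, $X_{\cD^c}$ and $MS^n$, the vector $S^n$ is uniform on a coset of $D_\cD$. Hence $K$ is exactly uniform and independent of the attacker's view. Letting $\sigma\to0$ proves the claim.
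\end{proof}

\subsection{Converse}

The converse rests on a rank inequality that holds for every matrix. The idea is to build a basis greedily in a random order. We choose the order so that the decision within a row is random while the decision within a column is deterministic. A vector can enter the global basis only if both decisions accept it.

Let $V_c$ be a copy of $\F^L$ for each cell, and let $M$ be a linear map on $\bigoplus_cV_c$. Write $r(T)=\dim MT$ for a subspace $T$, and identify a set of cells with the sum of its spaces.

\begin{lemma}\label{lem:rank}
Let $\Lambda\geq1$ and $\nu>0$. There are a basis of each $V_c$ and weights $w_e\in[1,\Lambda]$ for the $nL$ basis vectors $e$ such that, with $T(\tau)=\spn\{e:w_e>\tau\}$,
\begin{align}
\sum_ir(\cR_i)&\geq\sum_e\frac1{w_e}-\frac{nL}\Lambda,\label{eq:rows}\\
\sum_jr(\cC_j)&\geq\int_0^\Lambda r(T(\tau))\,d\tau-\nu nL.\label{eq:cols}
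\end{align}
\end{lemma}
\begin{proof}
\emph{Choice of the weights.} Let $v_1,\dots,v_b$ be independent and uniform on $[0,\nu]$. Given bases and weights in $(0,\Lambda]$, a basis vector $e$ in column $j$ gets the \emph{priority} $p_e=w_e+v_j$. For a set $P$ of cells define
\[
\cL_P=\int_0^\infty r\big(\spn\{e\text{ in }P:\ p_e>\tau\}\big)\,d\tau .
\]
Scan the vectors in $P$ in any order of nonincreasing priority, and select $e$ if $Me$ is not in the span of the earlier images. Then $r(P)$ vectors are selected, and $\cL_P$ is the sum of their priorities. Choose bases and weights that minimize
\[
\Phi=\E\sum_i\cL_{\cR_i}-\sum_e\ln w_e .
\]
A minimizer exists, because there are finitely many bases, $\Phi$ is continuous in the weights, and $\Phi\to\infty$ when a weight tends to zero.

\emph{Adapting the bases to the columns.} A \emph{class} is the set of all basis vectors of one cell that have a given weight. Replacing a class by another basis of its span does not change $\Phi$. Within each column, order the classes by decreasing weight and break ties by the row index. For a class with span $A$, let $A'$ be the span of the images of all earlier classes in its column. Choose the basis of $A$ so that it begins with a basis of $A\cap M^{-1}(A')$, and call the remaining vectors \emph{new}. These choices do not affect each other.

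Now order all vectors by decreasing priority, breaking ties by the row index and then by the position in the class. Almost surely, ties occur only within a column. The order within a column does not depend on $v$, and the scan of a column selects exactly its new vectors. So the total number of new vectors is $\sum_jr(\cC_j)$. Let $x_e$ be the probability that $e$ is selected in the scan of its row. Then $\sum_ex_e=\sum_ir(\cR_i)$.

\emph{First-order conditions.} Consider a class of weight $w$, and lower the weights of its new vectors by a small $\tau>0$. These vectors are last in their class, so the order within the cell remains valid. The other cells of the row lie in other columns and have independent shifts. So the order within the row remains valid except with probability $O(\tau)$, and on that event $\cL_{\cR_i}$ changes by $O(\tau)$. The change of $\Phi$ is therefore $\tau\sum(1/w-x_e)+O(\tau^2)$, where the sum runs over the new vectors of the class. By minimality this sum is nonnegative. Multiplying by $w$ and adding over all classes gives
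\begin{equation}\label{eq:lower}
\sum_{e\text{ new}}w_ex_e\leq\sum_jr(\cC_j).
\end{equation}
If $w<\Lambda$, we may instead raise the weights of the whole class. The same calculation shows that $\sum(x_e-1/w)\geq0$, where the sum now runs over the class. Since $x_e\leq1$, this forces $w\geq1$. Adding over the classes with $w<\Lambda$ proves~\eqref{eq:rows}.

\emph{The global scan.} A vector that is selected in the scan of the whole foil is also selected in its row, and it is new. Since $w_e\leq p_e\leq w_e+\nu$, we get
\[
\int_0^\Lambda r(T(\tau))\,d\tau\leq\E\,\cL_{\mathrm{foil}}\leq\sum_{e\text{ new}}(w_e+\nu)x_e .
\]
Together with~\eqref{eq:lower}, this proves~\eqref{eq:cols}.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{th:main}]
The statement is invariant under exchanging rows and columns, so assume $\xi\leq\bxi$. Let $r$ be the rank function of the matrix $M$ of the scheme.

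Given the attacker's view, $S^n$ takes at most $2^{L|\cD|-r(\cD)}$ values, and so does $K$. If $\delta<1/2$, this forces
\begin{equation}\label{eq:keyrank}
k\leq L|\cD|-r(\cD)+1\qquad\text{for every hole }\cD.
\end{equation}

Next let $T=\bigoplus_cT_c$ with subspaces $T_c\subset V_c$. Given the coset $S^n+T$, the syndrome takes at most $2^{r(T)}$ values. By Fano's inequality,
\begin{equation}\label{eq:decodable}
\sum_cH(S_c|S_c+T_c,Z_c)=H(S^n|S^n+T,Z^n)\leq r(T)+1+\varepsilon nL .
\end{equation}
Take $\cD$, $\cD_0$, $\alpha$ and $\beta$ from Lemma~\ref{lem:electrodes}. The function $r'$ is the rank function of $M$ modulo the image of $\cD_0$. It differs from $r$ by at most $LN=o(n)$. So~\eqref{eq:decodable} also holds for $r'$, with an error term $o(n)$ that is uniform in $T$.

Apply Lemma~\ref{lem:rank} to $r'$. Order the basis $\mathbf e_c$ of each cell by increasing weight, and let $w_{c,l}$ be the weight of its $l$-th vector. The part of $T(\tau)$ in cell $c$ is spanned by a final segment of this basis. By the chain rule,
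\[
H(S_c|S_c+T_c(\tau),Z_c)=\sum_{l:\,w_{c,l}>\tau}h_l(\mathbf e_c).
\]
Integrate~\eqref{eq:decodable} over $\tau\in[0,\Lambda]$ and use~\eqref{eq:rows} and~\eqref{eq:cols}. For fixed $\Lambda$ and $\nu$ this yields
\[
\xi\alpha+\bxi\beta\geq\frac1n\sum_{c,l}\Big(\frac{\xi}{w_{c,l}}+\bxi\,w_{c,l}\,h_l(\mathbf e_c)\Big)-\frac L\Lambda-\nu L-o(1).
\]
For all $w\geq1$ we have $\xi/w+\bxi wh\geq\ell(h)$. If $wh\leq1$, the pair $(1/w,wh)$ is admissible in the definition of $\ell$. For $w\geq1/h$ the left side is nondecreasing in $w$, because $\xi\leq\bxi$. Hence
\[
\frac{r(\cD)}N\geq\min_{\mathbf e}\sum_l\ell(h_l(\mathbf e))-\frac L\Lambda-\nu L-o(1).
\]
Insert this into~\eqref{eq:keyrank} and let $n\to\infty$. Then let $\Lambda\to\infty$ and $\nu\to0$.
\end{proof}

\section{Converse Bounds for Nonlinear Schemes}\label{sec:nonlinear}

In this section $X$ is a uniform bit and $Y$ is obtained by flipping it with probability $q\in(0,1/2)$. Put $h=\Hb(q)$, so that $\Clin=1-\ell(h)$ for the quantizer $S=X$. Let $\Crec$ be the capacity of arbitrary, possibly randomized, schemes whose decoder also recovers $X^n$ with vanishing error probability. Clearly $\Clin\leq\Crec\leq\Call$.

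\begin{theorem}\label{th:nonlinear}
For binary symmetric cells the following statements hold.
\begin{enumerate}
\item[(a)] $\Crec\leq\max\big\{(1-h)\max(\xi,\bxi),\ \frac{1-h}{1+h}\big\}$. Consequently $\Crec\leq1.21\,\Clin$, and $\Crec=\Clin$ whenever $h\geq\min(\xi/\bxi,\bxi/\xi)$.
\item[(b)] $\Crec\leq1-\sqrt{2\xi\bxi h}$.
\item[(c)] $\Call\leq1-(1-o(1))\sqrt{\xi\bxi h/2}$ as $q\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider any sequence of schemes that achieves a rate $R$. Define
\[
r(T)=I(W;X_T|X_{T^c})=|T|-H(X^n|W)+H(X_{T^c}|W).
\]
The last expression shows that $r$ is submodular. Its increments lie in $[0,1]$, so it is a rank function. By~\eqref{eq:fano},
\[
(1-\delta-\varepsilon)k-2\leq H(X_\cD|W,X_{\cD^c})=|\cD|-r(\cD).
\]
In particular $k=O(N)$. Take $r'$, $\alpha$ and $\beta$ from Lemma~\ref{lem:electrodes}, and define $\theta$ by $H(X^n|Y^n,W)=(1-\theta)hn$. Pass to a subsequence along which $\alpha$, $\beta$ and $\theta$ converge, and use the same letters for the limits. Then
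\begin{equation}\label{eq:rate}
R\leq\xi(1-\alpha)+\bxi(1-\beta).
\end{equation}
If the decoder recovers $X^n$, then $\theta=1$ by Fano's inequality.

\emph{Reduction to erasures.} Mrs.\ Gerber's lemma~\cite{WZ73} states that $x\mapsto\Hb(q*\Hb^{-1}(x))$ is convex on $[0,1]$. Comparing it with its chord gives $I(X_c;Y_c)\leq(1-h)H(X_c)$ for every distribution of $X_c$. So replacing one output $Y_c$ by the output of an erasure channel with erasure probability $h$ does not increase the conditional entropy of $X^n$ given $W$ and all outputs. Replace the outputs one at a time, and let $\cE$ be the random set of erased cells. Then $\E[|\cE|-r(\cE)]\leq(1-\theta)hn$, and hence
\begin{equation}\label{eq:erasure}
\E\,r'(\cE)\geq\theta hn-o(n).
\end{equation}
By subadditivity this implies $\alpha,\beta\geq\theta h$.

\emph{Part (a).} Let $\cJ$ contain each column independently with probability $h$. Submodularity gives
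\[
r'(\mathrm{foil})\leq r'(\cJ)+\sum_i\big[r'(\cR_i)-r'(\cR_i\cap\cJ)\big].
\]
The left side is at least $\E\,r'(\cE)$. The set $\cR_i\cap\cJ$ has the same distribution as $\cR_i\cap\cE$, so $\sum_i\E\,r'(\cR_i\cap\cJ)\geq\E\,r'(\cE)$ as well. Taking expectations and using~\eqref{eq:erasure} with $\theta=1$ gives $\alpha+h\beta\geq2h$. By symmetry $\beta+h\alpha\geq2h$.

The point $(1-\alpha,1-\beta)$ thus lies in the polygon with vertices $(0,0)$, $(1-h,0)$, $(0,1-h)$ and $\frac{1-h}{1+h}(1,1)$. With~\eqref{eq:rate} this proves the bound. Now $\Clin$ is at least $(1-h)\max(\xi,\bxi)$ and at least $1-\sqrt h$. So the ratio of the bound to $\Clin$ is at most $(1+\sqrt h)/(1+h)\leq(1+\sqrt2)/2<1.21$. If $h\geq\min(\xi/\bxi,\bxi/\xi)$, the first term attains the maximum and equals $\Clin$.

\emph{Part (b).} Order the columns at random as $j_1,\dots,j_b$, and let $\cJ_m$ be the union of the first $m$ of them. Put
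\[
\mu_m=\frac1a\sum_i\E\,r'\big((i,j_{m+1})\,\big|\,\cR_i\cap\cJ_m\big),\qquad 0\leq m<b .
\]
By the chain rule, the average of the $\mu_m$ is $\frac1n\sum_ir'(\cR_i)$, which tends to $\alpha$. Moreover,
\[
r'(\cE)\leq r'(\cJ_m)+\sum_{(i,j)\in\cE\setminus\cJ_m}r'\big((i,j)\,\big|\,\cR_i\cap\cJ_m\big).
\]
Taking expectations gives $\theta h\leq\beta m/b+h\mu_m+o(1)$, uniformly in $m$. Since $\beta\geq\theta h$, for $\theta>0$ we obtain
\[
\alpha\geq\int_0^1\max(0,\theta-x\beta/h)\,dx=\frac{\theta^2h}{2\beta}.
\]
By~\eqref{eq:rate} and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:theta}
1-R\geq\theta\sqrt{2\xi\bxi h}.
\end{equation}
Setting $\theta=1$ proves (b).

\emph{Part (c).} We may assume $1-R\leq\sqrt h\leq1/2$. It suffices to show $\theta\geq1/2-o(1)$ as $q\to0$. Put $A_c=(W,K,Y_{-c})$. The attacker can simulate $Y_{\cD^c}$, so~\eqref{eq:fano} gives
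\[
k-o(N)\leq I(K;Y_\cD|W,Y_{\cD^c})\leq|\cD|-\sum_{c\in\cD}H(Y_c|A_c).
\]
Let $E_c$ indicate an error of the best guess of $X_c$ from $A_c$, and let $\zeta_c=\Pr(E_c=1)\leq1/2$. Then $H(Y_c|A_c)\geq H(X_c|A_c)\geq2\zeta_c$. A uniformly random hole contains every cell with the same probability. Averaging over holes shows that the mean of the $\zeta_c$ is at most $\sqrt h$ for large $n$.

The noise bit $X_c+Y_c$ is independent of $E_c$. Therefore
\[
H(X_c|A_c,Y_c)\leq H(E_c|E_c+X_c+Y_c)=h-\varphi(\zeta_c),\qquad\varphi(\zeta)=\Hb(\zeta*q)-\Hb(\zeta).
\]
The function $h-\varphi$ is the equivocation of a binary symmetric channel. So it is concave, and it increases on $[0,1/2]$. Using $H(X^n|Y^n,W)\leq k+\sum_cH(X_c|A_c,Y_c)$, we get $\theta h\geq\varphi(\sqrt h)$. Finally, concavity of $\Hb$ gives
\[
\varphi(\zeta)\geq q(1-2\zeta)\log_2\frac{1-\zeta*q}{\zeta*q}.
\]
At $\zeta=\sqrt h$ the right side is $(1/2-o(1))h$, because $h\sim q\log_2(1/q)$. Insert this into~\eqref{eq:theta}.
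\end{proof}

Table~\ref{tab:rates} evaluates the bounds for balanced holes. At low noise, the tensor construction nearly doubles the key obtained from codes on single electrodes.

\begin{table}[h]
\centering
\caption{Key bits per destroyed cell for binary symmetric cells and balanced holes}
\label{tab:rates}
\begin{tabular}{|c|c|c|c|c|}
\hline
$q$ & row codes & $\Clin$ & upper bound on $\Crec$ & $I(X;Y)$\\
\hline
0.001 & 0.494 & 0.893 & 0.924 & 0.989\\
0.01 & 0.460 & 0.716 & 0.799 & 0.919\\
0.05 & 0.357 & 0.465 & 0.555 & 0.714\\
0.11 & 0.250 & 0.293 & 0.333 & 0.500\\
\hline
\end{tabular}
\end{table}

\section{Application to the Gaussian Foil}\label{sec:gauss}

As in~\cite{MH25}, let $X\sim\mathcal N(0,\sigma_P^2)$, and let $Y-X\sim\mathcal N(0,\sigma_N^2)$ be independent of $X$. Put $\snr=\sigma_P^2/\sigma_N^2$.

\subsection{Row--Column Holes}

\begin{corollary}\label{cor:gauss}
Let $\snr\geq4$ and $L=\lfloor\frac12\log_2\snr\rfloor$. For every $\xi$, the rate $L-1.2$ is achievable with zero leakage. No scheme exceeds $\frac12\log_2(1+\snr)$, which is larger by less than $2.4$.
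\end{corollary}
\begin{proof}
The upper bound is~\eqref{eq:trivial}, and the gap is below $2.2+\frac12\log_2(5/4)<2.4$. For the lower bound, use the quantizer of~\cite{GSV16} with $L$ bits, and let $S_l$ be the $l$-th least significant bit. The density of $X$ is at most $1/(\sigma_P\sqrt{2\pi})$. Given $U,S_1,\dots,S_{l-1}$, the possible values of $X$ are therefore spaced by at least
\[
2^{l-1-L}\sigma_P\sqrt{2\pi}\geq2^{l-1}\sigma_N\sqrt{2\pi}.
\]
Choosing the one nearest to $Y$ and applying Fano's inequality gives $h_l\leq\Hb\big(2Q(2^{l-2}\sqrt{2\pi})\big)$. This yields $\sqrt{h_1}<0.87$, $\sqrt{h_2}<0.31$ and $\sum_{l\geq3}\sqrt{h_l}<0.01$. Apply Theorem~\ref{th:main} with $\ell(h)\leq\sqrt h$.
\end{proof}

For the values $\sigma_P=2241$ and $\sigma_N=129$ used in~\cite{MH25}, the corollary gives $2.8$ bits per destroyed cell. The upper bound is $4.12$, and row codes give at most $2.06$ on balanced holes. These are asymptotic rates, not guarantees for a foil with $128$ cells.

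\subsection{Holes of Arbitrary Shape}

Corollary~\ref{cor:gauss} gives zero leakage against holes of order $\sqrt n$ cells. Without a restriction on the shape, this fails even for holes of a small linear size. The proof uses the link between indistinguishability and polynomial approximation~\cite{BIVW16}.

Define $\rho(y)$ by $\Pr(|X-y|\leq\rho(y))=1/2$, and put $q_0=\Pr(|X-Y|>\rho(Y))$. This number is positive for every finite $\snr$, although it is tiny at high $\snr$.

\begin{theorem}\label{th:unstructured}
For Gaussian cells, suppose that $K$ is uniform on $\{0,1\}^k$ and independent of $(W,X_{T^c})$ for every set $T$ of $m$ cells, where $m\leq q_0n/2$. Then every decoder satisfies
\[
\Pr(\hat K=K)\leq2^{-k}+e^{-0.18\,q_0n}.
\]
\end{theorem}
\begin{proof}
Let $f(y|x)$ be the density of $Y$ given $X=x$, and let $\mu(y)$ be its value when $|x-y|=\rho(y)$. Then $f(y|X)\geq\mu(y)$ exactly on the event $|X-y|\leq\rho(y)$, which has probability $1/2$. The contributions of $\mu$ from this event and from its complement cancel, so
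\[
\E\int|f(y|X)-\mu(y)|\,dy=(1-q_0)-q_0 .
\]
By convexity, $\E\int|f(y|X)-z\mu(y)|\,dy\leq1-2q_0z$ for $z\in[0,1]$. Define
\[
\Psi(z)=\E\int\prod_c\big(f(y_c|X_c)-z\mu(y_c)\big)\,\big(\mathbf 1\{\hat K(y^n,W)=K\}-2^{-k}\big)\,dy^n .
\]
Then $\Psi(0)=\Pr(\hat K=K)-2^{-k}$, and $|\Psi(z)|\leq(1-2q_0z)^n$ on $[0,1]$.

Expand the product. A term with $z^j$ depends on only $n-j$ of the values $X_c$. If $j\geq m$, its contribution vanishes by the independence assumption. So $\Psi$ is a polynomial of degree below $m$. It is bounded by $e^{-1.28q_0n}$ on $[16/25,1]$. The affine map of this interval onto $[-1,1]$ sends $0$ to $-41/9$, where the Chebyshev polynomial of degree $m$ has modulus at most $9^m$. The extremal property of Chebyshev polynomials gives $\Psi(0)\leq9^me^{-1.28q_0n}\leq e^{-0.18q_0n}$.
\end{proof}

\section{Summary and Outlook}\label{sec:outlook}

We determined how many key bits a linear helper data algorithm can protect when a noiseless attacker cuts a fixed number of electrodes in a large foil. For each bit of a cell, the leaks along rows and columns obey $\alpha\beta\geq h$, and tensor products of parity checks attain this bound with zero leakage. The square-root loss that results is not an artifact of linearity. For binary symmetric cells at low noise, every scheme suffers it up to a constant factor.

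Several questions remain open. We do not know whether nonlinear helper data can exceed $1-\sqrt h$ for binary symmetric cells and balanced holes. Lemma~\ref{lem:rank} adapts the basis of each cell to a subspace, and we have no counterpart of this step for entropies. Theorem~\ref{th:main} also does not cover biased quantizers, matrices that depend on the quantization helper data, or holes that contain a constant fraction of the electrodes. Finally, our construction is asymptotic, and short codes with the same row and column ranks would be needed for existing foils.

\end{document}
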